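# Optimal Asymptotic Safety for Opponent Exploitation in Finite Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The "Risk What You've Won" (RWYW) algorithm was recently shown to be asymptotically safe: after $T$ rounds, its realized shortfall below the game value is almost surely $O(\sqrt{T\log\log T})$. We determine the best guarantee of this kind in each finite two-player zero-sum game, assuming the agent knows the game and can solve it with modified terminal payoffs. Each game has an *order* $m\in\{2,3,\dots,\infty\}$, and every order occurs. For finite $m$, the optimal almost-sure bound is asymptotically $\gamma\,T^{1/m}(\log\log T)^{1-1/m}$, with an explicit constant $\gamma$. More precisely, an integral test decides, for every positive nondecreasing $\zeta$, whether the shortfall can eventually be kept below $T^{1/m}\zeta(T)$. One risk-averse variant of RWYW meets every bound that passes the test, while remaining free to exploit whenever it is ahead. One opponent forces every algorithm to violate every bound that fails it. For $m=\infty$, the shortfall can be kept almost surely bounded if exploitation waits for a logarithmic cushion.

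**Keywords:** Safety, Exploitation, Game Theory, Law of the Iterated Logarithm

## 1 Introduction

An agent that leaves equilibrium to profit from a weak opponent can lose to a strong one. A natural precaution is to exploit only with past winnings. This is the RWYW algorithm of Ganzfried and Sandholm [5], who showed that it does not secure the game value in expectation.

A recent paper [1] showed that RWYW nevertheless secures the value in the long run. Its main result, Theorem 4.1, states that the realized shortfall is almost surely $o(T)$, and its proof gives $O(\sqrt{T\log\log T})$. This rate may look unimprovable, since a sequence of fair coin flips already attains it. In a game, however, the players influence the variance of the payoff as well as its mean.

We therefore ask for the smallest shortfall that can be guaranteed in a given finite game. The answer comes from a one-round calculation. Normalize the value to zero and replace each payoff $X$ by $X-\theta X^2$. For small $\theta$, this either leaves the value unchanged or lowers it by about $c\theta^{m-1}$, where $c>0$ and $m\ge2$ is an integer. In the second case we prove that, for positive nondecreasing $\zeta$, an eventual shortfall of at most $T^{1/m}\zeta(T)$ can be guaranteed almost surely if and only if

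$$\sum_{t\ge1}\frac{\zeta(t)^{1/(m-1)}}{t}\exp\!\big(-a\,\zeta(t)^{m/(m-1)}\big)<\infty .$$

Here $a$ is an explicit function of $m$ and $c$.

For $m\ge3$ this improves the guarantee of [1] by a polynomial factor, and we give games of each such order in which RWYW itself suffers the slower rate. For $m=2$ it identifies the optimal constant, which can be arbitrarily smaller than that of equilibrium play. The lower bound covers all algorithms, including those that never try to exploit.

Our algorithm accepts any opponent model, keeps its accounts in realized payoffs, and follows the model whenever its winnings are nonnegative. If the model's proposals eventually keep a fixed positive edge, it follows them in all but finitely many rounds. The price is that it needs $m$, $c$, and solutions of the modified game.

## 2 Related Work

McCracken and Bowling [8] control exploitation with a loss allowance that is replenished over time, an idea we reuse. Ganzfried and Sandholm [5] secure the game value in expectation. Müller et al. [12] combine constant expected risk with sublinear bandit regret when the baseline has full support, and Hu et al. [6] study such guarantees under delayed feedback. Li and Huang [7] certify the exploitability of each deployed strategy. These results concern expected payoffs and neither imply nor follow from ours. The closest work is [1], whose almost-sure criterion for realized payoffs we sharpen.

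Asymptotic safety is approachability of a half-line in the sense of Blackwell [3]. Perchet and Mannor [13] study when the approachability rate improves from $T^{-1/2}$ to $T^{-1}$. Anselmi and Gaujal [2] study switching between risky and defensive play against a fixed opponent. The idea of controlling a player's fortune by solving a game with transformed payoffs goes back to Milnor and Shapley [10], who used an exponential transformation in games of survival. Our expansion of the transformed value rests on Shapley and Snow [15], and its first-order term is given by Mills [9].

For a fair coin, our test is the classical Kolmogorov–Erdős test [4]. Strassen [16] extended that test to martingales, measured against their accumulated conditional variance. Our potential functions adapt the scale-function approach of Motoo [11]. The additional difficulty here is that drift and variance are controlled by two opposed players. We know of no earlier integral test for that problem.

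## 3 Background

Fix a finite two-player zero-sum game in normal or extensive form. Chance moves and hidden information are allowed. We shift and scale payoffs so that the value is $0$ and the agent's realized payoff $X$ lies in $[-1,1]$. We write $\mathbb E_{x,y}$ for expectation when the agent and opponent use mixed strategies $x$ and $y$.

The game is played repeatedly, and $\mathcal F_t$ denotes the full history of the first $t$ rounds. In round $t$, each player chooses an $\mathcal F_{t-1}$-measurable mixed strategy. Given the history, their pure strategies and the chance moves are drawn independently. The agent receives $X_t$, and its winnings are $S_t=X_1+\dots+X_t$.

We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and $z^\pm=\max\{\pm z,0\}$. The constant $C$ may change from line to line. It depends only on the game, as do the thresholds implicit in "large $t$" and "large $N$" in the lemmas.

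### 3.1 Safety

An algorithm is *asymptotically safe* [1] if $\liminf_T S_T/T\ge0$ almost surely against every opponent. We use two standard tools to refine this property.

- **Robbins–Siegmund theorem [14].** Suppose $V_t\ge0$ is adapted and $\mathbb E_{t-1}V_t\le(1+\alpha_t)V_{t-1}+\beta_t$, where $\alpha_t,\beta_t\ge0$ are summable constants. Then $V_t$ converges almost surely.
- **Lévy's Borel–Cantelli lemma [17, Ch. 12].** If events $A_j$ are adapted to a filtration $(\mathcal G_j)$ and $\sum_j\Pr(A_j\mid\mathcal G_{j-1})=\infty$ almost surely, then almost surely infinitely many $A_j$ occur.

### 3.2 Risk What You've Won

RWYW best-responds to an opponent model among the strategies whose exploitability is covered by its winnings. The scalable version in [1] plays a fixed baseline until its winnings pass a threshold, and then plays an unrestricted response to the model. We treat the model as a black box that proposes an arbitrary strategy $\pi^t$ in round $t$.

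## 4 Optimal Asymptotic Safety

Call an algorithm *$b$-safe* if, against every opponent, almost surely

$$S_T\ge-b(T)\quad\text{for all sufficiently large }T.$$

For any $b(T)=o(T)$, this implies asymptotic safety. We first show why RWYW leaves room for improvement.

### 4.1 Large shortfalls under RWYW

In the *$n$-ladder*, both players choose a number in $\{1,\dots,n\}$. If the numbers are equal, a fair coin gives the agent $\pm1$. If the agent's number is exactly one higher, it wins $1$. All other outcomes pay $0$. The agent's expected payoff is never negative, and the opponent holds it to zero by choosing $n$. Thus the value is zero and every agent strategy is an equilibrium strategy.

Let $n\ge2$, and suppose the model predicts $n-1$, so that its best response is $n$. In every round RWYW plays either $n$ or a fixed baseline. Let the opponent choose the largest number in the support of the agent's current strategy. The agent then never wins outright, and a coin is flipped with probability bounded away from zero. The number of flips grows linearly, so the classical law of the iterated logarithm gives

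$$\liminf_{T\to\infty}\frac{S_T}{\sqrt{T\log\log T}}<0\quad\text{almost surely}.$$

The agent can do better by choosing $i$ with probability roughly proportional to $\theta^{i-1}$, for a small $\theta$. An opponent who chooses $j<n$ then pays for its coin flips by occasionally losing to $j+1$. One who chooses $n$ gets very few flips. Tuning $\theta$ will reduce the exponent from $1/2$ to $1/(n+1)$.

### 4.2 The order of a game

For $\theta\ge0$, define

$$W(\theta)=\min_x\max_y\ \mathbb E_{x,y}[-X+\theta X^2].$$

Let $x_\theta,y_\theta$ be optimal strategies in this penalized game. For all $x$ and $y$,

$$\mathbb E_{x_\theta,y}[-X+\theta X^2]\le W(\theta)\le \mathbb E_{x,y_\theta}[-X+\theta X^2].\tag{1}$$

The function $W$ is nondecreasing and $1$-Lipschitz, with $W(0)=0$.

**Lemma 4.1.** *Either $W(\lambda)=0$ for some $\lambda>0$, or there are an integer $m\ge2$ and constants $c,L>0$ such that*

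$$|W(\theta)-c\theta^{m-1}|\le L\theta^m\qquad(0\le\theta\le1).\tag{2}$$

*In the second case, if one player has $n$ pure strategies, then $m\le n+1$.*

*Proof.* Suppose $W(\theta)>0$ for all $\theta>0$. By Shapley and Snow [15], a nonzero value of a matrix game equals the determinant of some square submatrix divided by the sum of that submatrix's cofactors. The entries of our matrix are affine in $\theta$. So at each $\theta>0$, $W$ agrees with one of finitely many rational functions, each with numerator of degree at most $n$.

On a small interval $(0,\theta_0)$, the distinct functions in this list have no poles and do not meet. By continuity, $W$ equals one of them throughout the interval. Its order of vanishing at zero is at most $n$, and is at least $1$ because $W(\theta)\le\theta$. Call this order $m-1$. Taylor expansion gives (2) near zero, with $c>0$ since $W>0$. Enlarging $L$ extends (2) to $[0,1]$. ∎

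We call $m$ the *order* of the game, and set $m=\infty$ in the first case. For the rest of this section $m$ is finite. Define

$$q=\frac m{m-1}\in(1,2],\qquad a=\frac2q\,(cm)^{-1/(m-1)},\qquad \rho(z)=\Big(\frac{z^+}{cm}\Big)^{1/(m-1)}.$$

For $z\ge0$ these satisfy

$$c\rho(z)^{m-1}=\frac zm,\qquad 2\int_0^z\rho=az^q.\tag{3}$$

### 4.3 Optimal safety of risk-averse RWYW

Algorithm 1 keeps two accounts. The bankroll $B$ funds exploitation and may be overdrawn by a logarithmic amount. The deficit $D$ records net losses in the other rounds and determines how risk-averse the defense is.

**Algorithm 1: Risk-Averse RWYW**

```
B ← 0;  D ← 0
for t = 1, 2, ... do
    obtain any proposal π^t from the opponent model
    if B > −log(t+1) then
        play π^t;  B ← B + X_t
    else if D ≤ 2m then
        play π^t;  D ← D − X_t
    else
        θ ← max{ m/D, (D/(c·m·t))^(1/(m−1)) }
        play x_θ;  D ← D − X_t
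    end if
    if D > t^(1/m)·log t then D ← 0        (write-off)
end for
```

Write-offs keep $D$ in the range where our estimates hold. The losses written off still count toward $S_t$. Let $B_t,D_t$ be the accounts after round $t$, and let $R_t\ge0$ be the total written off. Then

$$S_t=B_t-D_t-R_t,\qquad B_t\ge-1-\log(t+1).\tag{4}$$

If $S_{t-1}\ge0$, then $B_{t-1}\ge0$ or $D_{t-1}<0$. So the algorithm follows the model whenever its winnings are nonnegative.

For a positive nondecreasing sequence $\zeta$, put

$$I(\zeta)=\sum_{t\ge1}\frac{\zeta(t)^{q-1}}{t}\,e^{-a\zeta(t)^q}.$$

**Theorem 4.2.** *In every game of finite order $m$, there is an opponent such that the following hold for every positive nondecreasing $\zeta$.*

*(a) If $I(\zeta)<\infty$, then Algorithm 1 is $b$-safe (against all opponents) for $b(T)=T^{1/m}\zeta(T)$.*

*(b) If $I(\zeta)=\infty$, then against this one opponent, every algorithm almost surely has $S_T<-T^{1/m}\zeta(T)$ for infinitely many $T$.*

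Take $\zeta(t)^q=(1\pm\varepsilon)a^{-1}\log\log(t+16)$. The series converges with the plus sign and diverges with the minus sign. Letting $\varepsilon\downarrow0$ gives the optimal constant.

**Corollary 4.3.** *In a game of finite order $m$, let $\gamma=a^{-1/q}=(q/2)^{1/q}(cm)^{1/m}$. Against every opponent, Algorithm 1 satisfies*

$$\liminf_{T\to\infty}\frac{S_T}{T^{1/m}(\log\log T)^{1-1/m}}\ge-\gamma\quad\text{almost surely}.$$

*Against the opponent of Theorem 4.2, this limit inferior is almost surely at most $-\gamma$ for every algorithm.*

The proof follows the rescaled deficit $z=D/t^{1/m}$. The passage of time shrinks $z$ by about $z/(mt)$ per round. By (3), this exactly pays for risk aversion $\theta=\rho(z)/t^{1/m}$. That much risk aversion cancels the effect of variance on a potential whose derivative is $e^{az^q}$. We use a slightly less convex potential for the agent and a slightly more convex one for the opponent. For large $z$ they agree up to a constant factor, so they give the same test.

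### 4.4 The agent's guarantee

For $z>0$, let

$$\vartheta(z)=\max\Big\{\frac mz,\ \rho(z)\Big\},\qquad \varphi(z)=\max\Big\{\frac{m-1}{2z},\ \rho(z)-\frac1{z^2}\Big\}.$$

Comparing the maxima term by term gives

$$\vartheta(z)-\varphi(z)\ge\min\{z^{-1},z^{-2}\}.\tag{5}$$

Choose $z_0>0$ such that $\varphi(z)=(m-1)/(2z)$ on $(0,2z_0]$. Let $g$ solve $g'=2\varphi g$ on $(0,\infty)$, with $g(z)=z^{m-1}$ on $(0,2z_0]$. Set $g=0$ on $(-\infty,0]$, and let $G(z)=\int_0^zg$. Then $G$ is nonnegative, nondecreasing and convex.

For large $z$, $g(z)$ is a constant multiple of $\exp(az^q+2/z)$. L'Hôpital's rule therefore gives

$$\lim_{z\to\infty}\frac{G(z)}{z^{1-q}e^{az^q}}\in(0,\infty),\qquad g(z)\le C(1+z)(1+G(z))\quad(z\ge0).\tag{6}$$

Let $Y_t=G(D_t/t^{1/m})$. Let $\widehat Y_t\ge Y_t$ be the same quantity just before the write-off step of round $t$.

**Lemma 4.4.** *Against every opponent, for all large $t$,*

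$$\mathbb E_{t-1}\widehat Y_t\le(1+\alpha_t)Y_{t-1}+\frac Ct,\qquad\text{where }\ \alpha_t=\frac{C\log^3t}{t^{1+1/m}}.$$

*Proof.* Write $s=t^{1/m}$, $d=D_{t-1}$ and $z=d/s$. The write-off rule ensures $z\le\log t$. Let $\xi=X_t$ if round $t$ is booked to $D$, and $\xi=0$ otherwise. Then $\widehat Y_t=G(z-\xi/s)$.

If $d\le2m$, then $\widehat Y_t\le G((2m+1)/s)=(2m+1)^m/(mt)$, which suffices.

Now let $d>2m$. The algorithm's parameter is $\theta=\vartheta(z)/s$, which is at most $1$ for large $t$. Either $x_\theta$ is played or $\xi=0$. In both cases,

$$\mathbb E_{t-1}[-\xi+\theta\xi^2]\le W(\theta).\tag{7}$$

We claim that

$$g'(z+u)\le2\vartheta(z)g(z)\qquad(|u|\le1/s).\tag{8}$$

If $z\le z_0$, then $z+u\in(0,2z_0]$, and

$$g'(z+u)\le(m-1)z^{m-2}(1+1/d)^{m-2}\le2mz^{m-2}\le2\vartheta(z)g(z).$$

Suppose instead that $z>z_0$. On $[z_0/2,1+\log t]$, the function $\varphi$ is $O(\log t)$ and has a Lipschitz constant independent of $t$. Hence

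$$\frac{g'(z+u)}{g(z)}=2\varphi(z+u)\exp\Big(2\int_z^{z+u}\varphi\Big)=2\varphi(z)+O\Big(\frac{\log^2t}{s}\Big).$$

By (5), $\vartheta(z)-\varphi(z)\ge1/\log^2t$, which exceeds the error for large $t$. This proves (8).

Taylor's theorem and (8) give

$$\widehat Y_t\le G(z)+\frac{g(z)}s(-\xi+\theta\xi^2).$$

Convexity gives

$$Y_{t-1}=G\big(z(1-1/t)^{-1/m}\big)\ge G(z)+\frac{zg(z)}{mt}.$$

Combining these with (7),

$$\mathbb E_{t-1}\widehat Y_t-Y_{t-1}\le g(z)\Big(\frac{W(\theta)}s-\frac z{mt}\Big).\tag{9}$$

If $\vartheta(z)=m/z$, then $z$ is bounded by a constant, so $g(z)\le Cz^{m-1}$. By (2), $W(\theta)/s\le(c+L)(m/z)^{m-1}/t$. The right side of (9) is then at most $C/t$.

If $\vartheta(z)=\rho(z)$, the leading terms in (9) cancel by (2) and (3). By (6), what remains is at most

$$\frac{Lg(z)\rho(z)^m}{st}\le\frac{C\log^3t}{st}\,(1+G(z))\le\alpha_tY_{t-1}+\frac Ct.\qquad∎$$

*Proof of Theorem 4.2(a).* The $\alpha_t$ are summable, and $Y_t$ is bounded at each fixed time. Taking expectations in Lemma 4.4 thus gives $\mathbb E\widehat Y_t\le C\log t$ for $t\ge2$.

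By Markov's inequality, a write-off occurs in round $t\ge2$ with probability at most $C\log t/G(\log t)$. This is summable by (6), since $q>1$. Almost surely there are finitely many write-offs, so $R_\infty<\infty$.

Let $H(t)=G(\zeta(t))$. By (6), $I(\zeta)<\infty$ means that $\sum_t1/(tH(t))<\infty$. Since $H$ is nondecreasing, Lemma 4.4 gives

$$\mathbb E_{t-1}\frac{Y_t}{H(t)}\le(1+\alpha_t)\frac{Y_{t-1}}{H(t-1)}+\frac C{tH(t)}.$$

By the Robbins–Siegmund theorem, $Y_t/H(t)$ converges almost surely. For large $t$ we also have

$$\frac{\log t}{3H(t)}\le\sum_{\sqrt t<i\le t}\frac1{iH(i)}\longrightarrow0.$$

Thus $\mathbb EY_t/H(t)\to0$, and Fatou's lemma shows that $Y_t/H(t)\to0$ almost surely.

Finally, (4) gives $-S_t/t^{1/m}\le z_t+\delta_t$, where

$$z_t=\frac{D_t^+}{t^{1/m}}\le\log t,\qquad\delta_t=\frac{1+\log(t+1)+R_\infty}{t^{1/m}}.$$

By (6), the derivative of $\log(1+G)$ is at most $C(1+z)$. Since $\delta_t\log t\to0$, almost surely

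$$1+G(z_t+\delta_t)\le(1+o(1))(1+Y_t)=o(H(t)).$$

Hence $G(-S_t/t^{1/m})<G(\zeta(t))$ eventually, which implies $S_t>-t^{1/m}\zeta(t)$. ∎

### 4.5 The opponent's guarantee

The opponent uses only the round number and the score. In round $t$ it computes $s=t^{1/m}$ and $z=-S_{t-1}/s$. If $z<-1$, it plays the equilibrium strategy $y_0$. Otherwise it plays $y_\theta$, where

$$\theta=\frac{r(z)}s,\qquad r(z)=\rho(z)+\frac1{4(1+|z|)^2}.$$

To analyze it, define

$$f(z)=\begin{cases}1/(1-z),&z\le0,\\ \exp\big(az^q+\frac z{1+z}\big),&z\ge0,\end{cases}\qquad F(z)=\int_0^zf.$$

The function $F$ is increasing, convex and twice continuously differentiable. It equals $-\log(1-z)$ for $z\le0$. As in (6), $F(z)/(z^{1-q}e^{az^q})$ has a positive finite limit as $z\to\infty$. The ratio $\chi=f'/(2f)$ satisfies

$$\chi(z)\ge r(z)+\frac1{4(1+|z|)^2},\qquad|\chi(z+u)-\chi(z)|\le C|u|^{1/(m-1)}\quad(|u|\le1).\tag{10}$$

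Let $Z_t=F(-S_t/t^{1/m})$. Since $S_t\le t$, we always have $Z_t\ge-\log(1+t)$.

**Lemma 4.5.** *There is $\kappa>0$ such that the following holds for every algorithm and all large $N$. Put $\eta=(\log N)^{-1/2}$. If $t>N$ and $Z_{t-1}\le\log^2N$, then*

$$\mathbb E_{t-1}Z_t\ge Z_{t-1}+\frac{\kappa+\eta Z_{t-1}^+}t\qquad\text{and}\qquad Z_t\le Z_{t-1}^++1.$$

*Proof.* Put $z'=z(1-1/t)^{-1/m}$, so that $Z_{t-1}=F(z')$ and $Z_t=F(z-X_t/s)$. Since $q>1$, the hypothesis implies $z\le\log\log N$ for large $N$. The second claim follows from

$$Z_t\le F(z^++1/s)\le Z_{t-1}^++\frac{f(1+\log\log N)}{N^{1/m}},$$

because the last term tends to zero.

For the first claim, suppose first that $z<-1$. Then $\mathbb E_{t-1}X_t\le0$, so $\mathbb E_{t-1}Z_t\ge F(z)$ by convexity and monotonicity. Moreover,

$$F(z)-F(z')=\log\frac{1+|z'|}{1+|z|}\ge\log\Big(1+\frac1{2mt}\Big)\ge\frac1{4mt}.$$

Since $Z_{t-1}<0$, the claim holds for any $\kappa\le1/(4m)$.

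Now suppose $-1\le z\le\log\log N$. On $[-2,1+\log t]$ we have $\chi=O(\log t)$. For $|u|\le1/s$, (10) therefore gives

$$\frac{f'(z+u)}{f(z)}=2\chi(z+u)\exp\Big(2\int_z^{z+u}\chi\Big)=2\chi(z)+O(t^{-1/m^2})\ge2r(z).$$

Also $\theta\le1$ for large $N$. Taylor's theorem, (1) and (2) yield

$$\mathbb E_{t-1}Z_t\ge F(z)+\frac{f(z)}sW(\theta)\ge F(z)+\frac{f(z)}t\Big(c\,r(z)^{m-1}-O(t^{-1/m^2})\Big).$$

By the mean value theorem,

$$F(z')-F(z)=f(z)\Big(\frac z{mt}+O\Big(\frac{\log^3t}{t^2}\Big)\Big).\tag{11}$$

The inequality $(v+w)^{m-1}\ge v^{m-1}+w^{m-1}$ for $v,w\ge0$, together with (3), gives

$$c\,r(z)^{m-1}-\frac zm\ge\frac{c}{4^{m-1}(1+|z|)^{2m-2}}.$$

This dominates the error terms because $|z|\le\log t$. So for some constant $c_1>0$,

$$\mathbb E_{t-1}Z_t-Z_{t-1}\ge\frac{2J(z)}t,\qquad J(z)=\frac{c_1f(z)}{(1+|z|)^{2m-2}}.$$

The function $J$ has a positive infimum on $[-1,\infty)$, and we take $\kappa$ no larger than it.

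It remains to show $J(z)\ge\eta Z_{t-1}^+$. This is immediate for $z\le0$. For $z>0$, (11) gives $Z_{t-1}\le F(z)+f(z)\le(1+z)f(z)$. Hence, for large $N$,

$$J(z)\ge\frac{c_1Z_{t-1}}{(1+\log\log N)^{2m-1}}\ge\eta Z_{t-1}.\qquad∎$$

Fix an integer $\ell$ with $\kappa(\ell-2)\ge6$.

**Lemma 4.6.** *For every algorithm, all large integers $N$, and all $h\in[\log N,\log^2N]$,*

$$\Pr\big(Z_t>h\text{ for some }t\in[N,N^\ell]\ \big|\ \mathcal F_N\big)\ge\frac{\log N}{2h}.$$

*Proof.* Condition on $\mathcal F_N$ and call the probability $p$. We may assume $p\le1/2$, and in particular $Z_N\le h$. Let $\tau$ be the first time $t\ge N$ with $Z_t>h$, capped at $N^\ell$.

We discount the end of the interval so that paths which never reach $h$ contribute little. Set $\omega_t=1$ for $t\le N^{\ell-1}$, and $\omega_t=\omega_{t-1}/(1+\eta/t)$ afterwards. For large $N$,

$$h\,\omega_{N^\ell}\le\log^2N\cdot e^{-\sqrt{\log N}/3}\le1.$$

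For $N<t\le\tau$, Lemma 4.5 gives

$$\mathbb E_{t-1}[\omega_tZ_t]\ge\omega_{t-1}Z_{t-1}+\frac{\kappa\omega_t}t.$$

Here we used $\omega_t(1+\eta/t)\ge\omega_{t-1}$ if $Z_{t-1}\ge0$, and $\omega_t\le\omega_{t-1}$ if $Z_{t-1}<0$. Summing up to $\tau$,

$$\mathbb E[\omega_\tau Z_\tau]\ge-\log(1+N)+\kappa(1-p)\big((\ell-2)\log N-1\big)\ge2\log N-C.$$

On paths that exceed $h$, we have $\omega_\tau Z_\tau\le h+1\le2h$. On the others, $\omega_\tau Z_\tau\le1$. Therefore $2hp+1\ge2\log N-C$, and $2hp\ge\log N$ for large $N$. ∎

*Proof of Theorem 4.2(b).* Now let $H(t)=F(\zeta(t))$. It is positive and nondecreasing, and $\sum_t1/(tH(t))=\infty$. Put

$$N_j=2^{\ell^j},\qquad h_j=\max\{\log N_j,\ H(N_{j+1})\},\qquad w_j=\frac{\log N_j}{h_j}.$$

Since

$$\sum_{N_{j+1}<t\le N_{j+2}}\frac1{tH(t)}\le\frac{\ell^2\log N_j}{H(N_{j+1})},$$

we have $\sum_jw_j=\infty$. Indices with $h_j>\log^2N_j$ have $w_j<1/\log N_j$, so they contribute a finite amount to this sum.

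Let $A_j\in\mathcal F_{N_{j+1}}$ be the event that $Z_t>h_j$ for some $t\in[N_j,N_{j+1}]$. For all remaining large indices, Lemma 4.6 gives $\Pr(A_j\mid\mathcal F_{N_j})\ge w_j/2$. By Lévy's lemma, almost surely infinitely many $A_j$ occur. Each supplies a time $t\ge N_j$ with $Z_t>H(t)$, that is, $S_t<-t^{1/m}\zeta(t)$. ∎

## 5 Methodology

### 5.1 Algorithm Overview

The strategy $x_\theta$ is an equilibrium strategy for the original game tree with each terminal payoff $X$ replaced by $X-\theta X^2$. Any solver that accepts arbitrary terminal payoffs can compute it. Exact solutions are unnecessary. Lemma 4.4 uses $x_\theta$ only through the upper bound $c\theta^{m-1}+L\theta^m$, so additive error $O(\theta^m)$ changes only $L$. Updating the accounts takes a constant number of operations per round and does not require the opponent's private information.

### 5.2 Opponent Model

Safety holds for every opponent model. The separate bankroll also ensures that early bad luck cannot permanently disable a good one. Let $e_t$ be the expected payoff of $\pi^t$ against the opponent's mixed strategy in round $t$.

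**Proposition 5.1.** *In a game of finite order, almost surely on the event $\liminf_te_t>0$, Algorithm 1 plays $\pi^t$ in all but finitely many rounds.*

*Proof.* Infinitely many rounds are booked to $B$. Otherwise $B$ would eventually be constant, and the test $B>-\log(t+1)$ would eventually succeed. Let $n_t\to\infty$ count these rounds. The sum of $X_i-e_i$ over them is a martingale with total conditional variance at most $n_t$, so it is almost surely $o(n_t)$ by the martingale strong law [17, Ch. 12]. On the stated event it follows that $B_t\to\infty$, and the test succeeds in every sufficiently late round. ∎

### 5.3 Other Variants

The order also determines the expected shortfall at a fixed horizon, where a simpler rule suffices.

**Theorem 5.2.** *In a game of finite order $m$, run Algorithm 1 with $\theta=m/D$ and no write-offs. Then $\mathbb E[S_T^-]\le CT^{1/m}$ for every opponent and every $T$. Conversely, for each large $T$ there is an opponent against which every algorithm has $\mathbb E[S_T^-]\ge(cT)^{1/m}/36$.*

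*Proof.* Define $d$ and $\xi$ as in Lemma 4.4. If $d\le2m$, then $(D_t^+)^m\le(2m+1)^m$. If $d>2m$, Taylor's theorem gives

$$(d-\xi)^m\le d^m+md^{m-1}\Big(-\xi+\frac md\xi^2\Big).$$

By (7) and (2), the expected increase is at most $(c+L)m^m$. Thus $\mathbb E(D_T^+)^m\le CT$. Jensen's inequality and (4) give the upper bound.

For the lower bound, let $\lambda=3(cT)^{-1/m}$ and $\psi=\log(1+\lambda W(\lambda/3))$. By (2), $T\psi\to3$, so $T\psi\ge2$ and $\lambda\le1$ for large $T$. The opponent plays $y_{\lambda/3}$ until the first time $\tau$ with $S_\tau\le-1/\lambda$, and plays $y_0$ afterwards.

Since $e^u\ge1+u+u^2/3$ on $[-1,1]$, (1) shows that $e^{-\lambda S_t-\psi t}$, stopped at $\tau$, is a submartingale. Hence

$$1\le e^2\Pr(\tau\le T)+e^{-1},$$

so $\Pr(\tau\le T)\ge1/12$. After $\tau$ the agent's payoffs have nonpositive conditional mean. Therefore $\mathbb E[S_T^-]\ge1/(12\lambda)$. ∎

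In games of infinite order, a fixed defense suffices.

**Proposition 5.3.** *Suppose $W(\lambda)=0$ with $0<\lambda\le1$. The following hold against every opponent, with arbitrary play in the rounds not specified.*

*(a) If the agent plays $x_\lambda$ whenever $S_{t-1}<1+(2/\lambda)\log t$, then $\Pr(\inf_tS_t<-b)\le3e^{-\lambda b}$ for all $b>0$.*

*(b) If it plays $x_\lambda$ whenever $S_{t-1}<0$, then almost surely $S_T\ge-(3/\lambda)\log T$ for all sufficiently large $T$.*

*Proof.* Since $e^u\le1+u+u^2$ on $[-1,1]$, playing $x_\lambda$ gives $\mathbb E_{t-1}e^{-\lambda X_t}\le1$.

In (a), every other round has $e^{-\lambda S_t}\le t^{-2}$. So $e^{-\lambda S_t}+\sum_{i>t}i^{-2}$ is a nonnegative supermartingale starting below $3$. The maximal inequality for nonnegative supermartingales proves the claim.

In (b), every other round has $e^{-\lambda S_t}\le e$. Thus $\mathbb Ee^{-\lambda S_T}\le1+eT$, and the bound fails at time $T$ with probability at most $(1+eT)/T^3$. This is summable. ∎

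## 6 Examples

### 6.1 Improving the exponent

**Proposition 6.1.** *The $n$-ladder has order $m=n+1$ and coefficient $c=1$.*

*Proof.* In the penalized game, a tie costs the agent $\theta$, an outright win costs $\theta-1$, and other outcomes cost $0$. For $0<\theta<1$, put

$$\beta=\frac{1-\theta}\theta,\qquad w=\frac\theta{\sum_{k=0}^{n-1}(n-k)\beta^k},\qquad p_i=\frac w\theta\sum_{k=0}^{i-1}\beta^k,$$

with $p_0=0$. Then $p_1,\dots,p_n$ sum to one, and $\theta p_i-(1-\theta)p_{i-1}=w$ for $1\le i\le n$.

If the opponent chooses $j$ with probability $p_j$, every agent action costs $w$. If the agent chooses $i$ with probability $p_{n+1-i}$, the cost is $w$ against every opponent action. Hence $W(\theta)=w=\theta^n(1+O(\theta))$. ∎

Every finite order therefore occurs, and the bound $m\le n+1$ in Lemma 4.1 is tight. In the $2$-ladder, Algorithm 1 has shortfall $O(T^{1/3}(\log\log T)^{2/3})$, whereas RWYW can be forced to order $\sqrt{T\log\log T}$.

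No fixed strategy achieves such an improvement in any game of finite order. If some $x$ gave either a positive mean or an identically zero payoff against each pure reply, then $W(\theta)$ would vanish for small $\theta$. So every $x$ admits a reply with negative mean, or with zero mean and positive variance. Repeating that reply forces a shortfall of order at least $\sqrt{T\log\log T}$ infinitely often.

### 6.2 Improving the constant

Mills's theorem [9] identifies the right derivative of $W$ at zero as

$$\sigma^2=\min_x\max_y\ \mathbb E_{x,y}[X^2],$$

where $x$ and $y$ range over equilibrium strategies of the original game. Thus $m=2$ exactly when $\sigma>0$, and then $\gamma=\sigma\sqrt2$. This includes every game in which no outcome pays exactly the value, such as Kuhn Poker.

The gain over equilibrium play can still be large. For $0<\varepsilon<1$, consider

$$\begin{pmatrix}1&-\varepsilon\\-1&\varepsilon\end{pmatrix}.$$

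The agent's unique equilibrium strategy is uniform. Against the first column it produces fair $\pm1$ payoffs, with iterated-logarithm constant $\sqrt2$. Writing $p=x_1-x_2$, the two penalized costs are $-p+\theta$ and $\varepsilon p+\varepsilon^2\theta$. Equalizing them gives $W(\theta)=\varepsilon\theta$ for $\theta\le1$. Algorithm 1 therefore attains the constant $\sqrt{2\varepsilon}$.

At the other extreme, a perfect-information game without chance, such as Connect 4, has a pure strategy guaranteeing $X\ge0$. Then $W(1)=0$ and the order is infinite.

## 7 Conclusion

In a game of finite order, the two numbers $m$ and $c$ determine the optimal almost-sure shortfall, down to an integral test. A risk-averse variant of RWYW attains this optimum while following an arbitrary opponent model whenever it is ahead. On this scale, the freedom to exploit costs nothing.

The results have limits. Like RWYW, Algorithm 1 need not secure the game value in expectation. It requires the value, the constants $m$ and $c$, and increasingly accurate solutions of the penalized game, so a baseline trained for a fixed number of iterations is not covered. The asymptotic regime may also begin late, and we have not tested the algorithm empirically.

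Two questions remain. One is whether the same test can be attained while learning $m$ and $c$ during play. The other is whether it can be attained together with exact safety in expectation.
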